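\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newcommand{\bpf}{\begin{IEEEproof}}
\newcommand{\epf}{\end{IEEEproof}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}

\title{Good binary linear codes need exponentially many parity checks
for near-optimal iterative erasure decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hollmann and Tolhuizen showed that for a binary linear code of
codimension $r$, a collection of $2^{r-1}$ parity checks suffices for
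iterative decoding of all correctable erasure patterns. We show that
every asymptotically good binary linear code needs exponentially many,
even to come close to optimal decoding of random erasures.

For all $R,\delta>0$ there is a constant $c>0$ with the following
property. Every binary linear code of sufficiently large length $n$,
rate at least $R$ and minimum distance at least $\delta n$ has an
interval of at least $cn$ values of $m$ for which a random pattern of
$m$ erasures is correctable, while iterative decoding with any given
collection of at most $2^{cn}$ parity checks leaves at least $cn$ bits
unresolved. Each assertion holds with probability at least
$1-2^{-cn}$. The checks may have any weights and may involve state
bits. In particular, binary linear codes of positive rate and linear
minimum distance cannot achieve the capacity of the erasure channel
under iterative decoding with subexponentially many checks.
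\\ \\
{\bf Keywords}: iterative decoding, binary erasure channel, redundant
parity checks, minimum distance, gap to capacity
\end{abstract}

\section{Introduction}\label{Sec:int}

The iterative decoder for a binary linear code $C$ on the erasure
channel works with a collection $\cH$ of parity checks. As long as some
check in $\cH$ contains exactly one erased bit, it solves that check
for the bit \cite{Luby,Di02}. This is belief propagation on the Tanner
graph of $\cH$. The maximum-likelihood (ML) decoder succeeds whenever
the erasure pattern is {\em correctable}, that is, whenever the
remaining bits determine the codeword. Adding redundant checks to $\cH$
brings the first decoder closer to the second. Hollmann and Tolhuizen
\cite{HT06,HT07} constructed, for every code of codimension $r$ and for
$2\le m\le r$, a collection of at most
\begin{equation}\label{E:generic}
 \sum_{i=0}^{m-1}\binom{r-1}{i}
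\end{equation}
checks that corrects all correctable patterns of size at most $m$. For
$m=r$ this gives ML performance with $2^{r-1}$ checks.

Some codes need far fewer. For the cycle code of a graph, the vertex
checks already give ML performance, and suitable low-density
parity-check (LDPC) codes achieve capacity without any redundant checks
\cite{Luby}. These examples do not combine positive rate with linear
minimum distance. We ask whether any {\em asymptotically good} family of
codes, that is, one with rate and relative distance bounded away from
zero, admits optimal or nearly optimal iterative decoding with a small
collection of checks.

Earlier results concern particular classes of codes. Schwartz and Vardy
\cite{ScVa} showed that exponentially many checks are needed to correct
all patterns below the minimum distance if both the code and its dual
are asymptotically good. This hypothesis excludes LDPC codes. Weber and
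Abdel-Ghaffar \cite{WeAb} posed the problem of minimizing the number of
checks that give ML performance, and Zhu \cite{Zhu} proved that random
regular LDPC codes need checks of at least logarithmic weight for it.
Di, Richardson and Urbanke \cite{DRU} showed that the known
capacity-achieving sequences of standard LDPC ensembles have sublinear
minimum distance; see \cite{AnTi} for a necessary condition for linear
distance in more general sparse-graph ensembles. Such results leave
open whether another design could do better. Indeed, spatial coupling
overcomes the thresholds of the standard ensembles \cite{KRU}, and state
bits overcome the known lower bounds on the density of parity check
matrices \cite{PSU}.

We prove that no design does. For {\em every} binary linear code of
sufficiently large length $n$, rate at least $R$ and relative distance
at least $\delta$, iterative decoding with at most $2^{cn}$ checks breaks
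down at least $cn$ random erasures before ML decoding does
(Theorem~\ref{T:main}). Here $c>0$ depends only on $R$ and $\delta$.
Nothing is assumed about the weights of the checks or the structure of
the Tanner graph, and state bits are allowed. Both hypotheses are of the
right order: $2^{r-1}$ checks close the gap, and any prescribed distance
$o(n)$ is compatible with achieving capacity (Remark~\ref{R:sharp}). We
do not obtain an explicit value of $c$.

Section~\ref{Sec:pre} contains the definitions and reformulates
iterative decoding in a way that is preserved by puncturing and
shortening. Section~\ref{Sec:flat} treats {\em flat} codes, in which
every large subcode has almost full support. After random puncturing,
the dual of a flat code with linear distance has a gap in its weights,
and this gap stops the decoder. That already settles the worst-case
problem, since an adversary can confine the erasures to a flat subcode.
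For random erasures, a flat piece has to be found in what the channel
delivers. We do this in Section~\ref{Sec:cap} and obtain the gap to
capacity. Section~\ref{Sec:ML} deduces the gap to ML decoding.

\section{Preliminaries}\label{Sec:pre}

All codes are binary and linear. Throughout, $0<\delta\le 1/2$ is fixed,
$\log$ is the logarithm to base 2, and random choices are uniform.

Let $C$ be an $[n,k]$ code with set of positions $I$. For $T\subseteq I$,
the {\em punctured} code $C(T)$ consists of the restrictions of the
codewords to $T$. For $E\subseteq I$, the {\em shortened} code $C[E]$
consists of the restrictions to $E$ of the codewords with support in
$E$. We have $C[E]^\perp=C^\perp(E)$. The {\em support} of a subcode is
the union of the supports of its words. We say that $C$ has
{\em relative distance at least $\delta$} if its non-zero words have
weight at least $\delta n$. This property is preserved by shortening.

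The {\em rank} of $T$ is $\rk(T)=\dim C(T)$, and $T$ is {\em spanning}
if $\rk(T)=k$. An erasure pattern is correctable precisely when its
complement is spanning.

\begin{defi}\label{D:coll}
A {\em parity check collection} for $C$ is a set
$\cH\subseteq\tilde C^\perp$, where $\tilde C$ is a code with set of
positions $\tilde I\supseteq I$ and $\tilde C(I)=C$. The bits in $I$ are
the {\em code bits}. Those in $\tilde I\setminus I$ are the {\em state
bits}; they are erased at the start of decoding. The iterative decoder
{\em succeeds} if it resolves all code bits.
\end{defi}

Ordinary collections are obtained with $\tilde C=C$. It is convenient to
work with a decoder that performs one addition at a time. Let $\pi_i$ be
the linear form on $C$ that returns bit $i$, and put
$\pi_X=\sum_{i\in X}\pi_i$ for $X\subseteq I$.

\begin{defi}
Let $\Sigma$ be a set of linear forms on $C$, and let $K\subseteq I$.
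The forms {\em derivable} from $K$ are defined inductively: they are the
zero form, the $\pi_i$ with $i\in K$, and every member of $\Sigma$ that
is the sum of two derivable forms. The set $K$ is
{\em $\Sigma$-decodable} if $\pi_i$ is derivable from $K$ for all
$i\in I$.
\end{defi}

Here $K$ is the set of {\em known} positions. A $\Sigma$-decodable set is
spanning, and its supersets are $\Sigma$-decodable.

\begin{lem}\label{L:forms}
For every parity check collection $\cH$ there is a set $\Sigma$ with
$|\Sigma|\le 3|\cH|(n+|\cH|)$ such that $K$ is $\Sigma$-decodable
whenever the iterative decoder succeeds on the erasure pattern
$I\setminus K$.
\end{lem}
\bpf
Call a state position $j$ determined if the span of $\cH$ contains a
vector whose only non-zero state position is $j$. Such vectors for
different $j$ are independent, so at most $|\cH|$ state positions are
determined. The bit in each of them is a linear form on $C$. By
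induction, every state bit that the decoder resolves is determined.
Hence checks that involve other state bits are never used, and we
discard them.

Each remaining check is a relation $f_1+\cdots+f_w=0$ among
$w\le n+|\cH|$ forms on $C$. Put all $f_i$, all $f_1+\cdots+f_i$ and all
$f_i+\cdots+f_w$ into $\Sigma$. If all terms other than $f_i$ are
derivable, then so are $f_1+\cdots+f_{i-1}$ and $f_{i+1}+\cdots+f_w$,
and hence so is their sum $f_i$.
\epf

\begin{lem}\label{L:minor}
Let $\Sigma$ be a set of forms on $C$, let $E\subseteq T\subseteq I$, and
let $D=C(T)[E]$. There is a set $\Sigma'$ of at most $|\Sigma|$ forms on
$D$ such that $K\cap E$ is $\Sigma'$-decodable for every
$\Sigma$-decodable set $K\subseteq T$.
\end{lem}
\bpf
Every form derivable from a subset of $T$ factors through $C(T)$. Regard
$D$ as a subcode of $C(T)$, and let $\Sigma'$ consist of the restrictions
to $D$ of the members of $\Sigma$ that factor through $C(T)$. The forms
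$\pi_i$ with $i\in T\setminus E$ restrict to zero, so a derivation from
$K$ restricts to a derivation from $K\cap E$.
\epf

The next lemma is a version of the width argument of proof complexity
\cite{BW}. The use of the dual distance as an obstacle to iterative
decoding goes back to \cite{ScVa}.

\begin{lem}\label{L:width}
Let $g\ge1$, and suppose that $C^\perp$ has no non-zero word of weight at
most $4g$. For every $\Sigma$ there is a family of at most $|\Sigma|$
subsets of $I$, each of size greater than $g$, such that every
$\Sigma$-decodable set $K\neq I$ contains a member of the family.
\end{lem}
\bpf
A form has at most one expression $\pi_X$ with $|X|\le 2g$. So there are
at most $|\Sigma|$ sets $X$ with $g<|X|\le 2g$ and $\pi_X\in\Sigma$.
Suppose that $K$ contains none of them. By induction, every form
derivable from $K$ then equals $\pi_X$ for some $X\subseteq K$ with
$|X|\le g$. By uniqueness, no $\pi_i$ with $i\notin K$ is derivable.
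\epf

We use the tail bounds of Chernoff and Hoeffding for binomial and
hypergeometric variables, and Azuma's inequality; see
\cite[Ch.~2]{JLR}. In particular, such a variable with mean $\mu$ is at
most $\mu/2$ with probability at most $e^{-\mu/8}$. Replacing one element
of a set changes its rank by at most one, so a random $t$-set $T$
satisfies
\begin{equation}\label{E:conc}
 \Prob\bigl(|\rk(T)-\Ex\rk(T)|\ge x\bigr)\le 2e^{-x^2/(2t)}.
\end{equation}

\section{A lower bound for flat codes}\label{Sec:flat}

The following notion is a condition on the generalized Hamming weights
of a code \cite{Wei}.

\begin{defi}
An $[n,k]$ code is {\em $\alpha$-flat} if every subcode of dimension
greater than $\alpha k$ has support of size greater than $(1-\alpha)n$.
\end{defi}

Put
\[ \gamma=\gamma(\delta)=\delta^2/1000,\qquad
   N=\lceil(1+2\gamma)k\rceil . \]
In a $\gamma$-flat code, any $\lceil\gamma n\rceil$ positions have rank
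at least $(1-\gamma)k$. Hence $N\le 2\gamma n$ if $k$ is large. In this
section, ``large'' means large in terms of $\delta$ only. We call a
weight $\ell$ {\em forbidden} if
\[ \Bigl|\frac{\ell}{N}-\Bigl(\frac12-\frac\delta8\Bigr)\Bigr|
   \le\frac{\delta}{16}. \]

\begin{lem}\label{L:gap}
Let $C$ be a $\gamma$-flat code of large dimension $k$ and relative
distance at least $\delta$, and let $T$ be a random set of $N$ positions.
With probability at least $1-e^{-\gamma k}$, the code $C(T)^\perp$ has no
word of forbidden weight.
\end{lem}
\bpf
Fix a forbidden weight $\ell$, and let $A_\ell$ be the number of words of
that weight in $C(T)^\perp$. For ${\bf c}\in C$, put
$b({\bf c})=|1-2\wt({\bf c})/n|$. By orthogonality of characters, the
forms $\pi_i$ at $\ell$ independent random positions sum to zero with
probability
\[ 2^{-k}\sum_{{\bf c}\in C}(1-2\wt({\bf c})/n)^\ell
   \le 2^{-k}\sum_{{\bf c}\in C}b({\bf c})^\ell . \]
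These positions are distinct with probability at least
$(1-2\gamma)^{N/2}\ge e^{-2\gamma N}$. Therefore
\[ \Ex A_\ell\le e^{2\gamma N}2^{-k}\sum_{{\bf c}\in C}
   \binom N\ell b({\bf c})^\ell . \]

Now $\binom N\ell b^\ell$ equals $(1+b)^N$ times the probability that a
binomial variable with parameters $N$ and $b/(1+b)$ takes the value
$\ell$. If $b\le1-\delta$, then $b/(1+b)\le 1/2-\delta/4$, which is at
least $\delta/16$ below $\ell/N$. By Hoeffding's bound, the probability
is then at most $e^{-\delta^2N/128}\le e^{-7\gamma N}$. At most two
codewords have $b({\bf c})>1-\delta$, namely the zero word and at most
one word of weight above $(1-\delta/2)n$. As $\ell/N\le1/2-\delta/16$,
each of them contributes at most $\binom N\ell\le2^Ne^{-7\gamma N}$ to the
sum. Hence
\begin{equation}\label{E:Al}
 \Ex A_\ell\le e^{-5\gamma N}\,2^{N-k}
 \Bigl(2+\sum_{{\bf c}\in C}\Bigl(\frac{1+b({\bf c})}2\Bigr)^N\Bigr).
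\end{equation}

To bound the last sum, draw $N$ independent random positions, and let
$U_t$ be the subcode that vanishes on the first $t$ of them. The sum is
at most the expected number of codewords that are constant on the $N$
positions, so it is at most $2\Ex|U_N|$. While $\dim U_t>\gamma k$,
flatness shows that the next position halves $|U_t|$ with probability at
least $1-\gamma$. Distinguishing whether or not $\dim U_N\le\gamma k$, we
obtain
\[ \Ex|U_N|\le2^{\gamma k}+2^k\Bigl(\frac{1+\gamma}2\Bigr)^N
   \le 2e^{\gamma N}. \]
Since $2^{N-k}\le2e^{2\gamma N}$, inequality (\ref{E:Al}) gives
$\Ex A_\ell\le12e^{-2\gamma N}$. Summing over $\ell$ proves the lemma.
\epf

The forbidden weights are close to $N/2$, whereas Lemma~\ref{L:width}
concerns small weights. The next lemma connects the two.

\begin{lem}\label{L:chain}
Let $Z$ be a code on a set $T$ of $N$ positions with no word of forbidden
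weight. There is a set $P\subseteq T$ with $|P|>\delta N/4$ such that
$Z(P)$ has no non-zero word of weight at most $\gamma N$.
\end{lem}
\bpf
Start with $A=\emptyset$. As long as $|A|<(1-\delta/4)N$, choose a word of
$Z$ with at least one and at most $\gamma N$ ones outside $A$, and add its
support to $A$. If at some stage there is no such word, then
$P=T\setminus A$ is as required.

Otherwise we arrive at $(1-\delta/4)N\le|A|\le(1-\delta/4+\gamma)N$. Let
${\bf z}$ be a random word in the span of the chosen words. Its bits in
$A$ are uniform and its other bits are zero, so $\Ex\wt({\bf z})=|A|/2$.
Two positions added in different steps give distinct non-zero forms on
this span, because the word chosen in the earlier step distinguishes
them. The corresponding bits of ${\bf z}$ are therefore independent. It
follows that $\wt({\bf z})$ has variance at most $\gamma N^2/4$, and some
word has weight within $\sqrt\gamma N/2$ of $|A|/2$. As
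$(\gamma+\sqrt\gamma)/2<\delta/16$, this weight is forbidden, a
contradiction.
\epf

\begin{theo}\label{T:flat}
Let $C$ be a $\gamma$-flat code of large dimension $k$ and relative
distance at least $\delta$. If $|\Sigma|\le e^{\gamma^2k/16}$ and
$t\le(1+\gamma)k$, then a random set of $t$ positions is
$\Sigma$-decodable with probability at most $3e^{-\gamma^2k/16}$.
\end{theo}
\bpf
Choose a random $N$-set $T$, and then a random $t$-set $K\subseteq T$.
Suppose that $Z=C(T)^\perp$ has no word of forbidden weight, and take $P$
from Lemma~\ref{L:chain}. The dual of $C(T)[P]$ is $Z(P)$. We apply
Lemmas~\ref{L:minor} and~\ref{L:width} with $g=\gamma N/4$. They show
that if $K$ is $\Sigma$-decodable, then it contains $P$ or one of at most
$|\Sigma|$ other sets. All these sets have size greater than $g$ and are
fixed once $T$ is chosen. Each lies in $K$ with probability at most
\[ (t/N)^g\le(1-\gamma/2)^{g}\le e^{-\gamma^2k/8}. \]
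By Lemma~\ref{L:gap}, the total probability is at most
$e^{-\gamma k}+(|\Sigma|+1)e^{-\gamma^2k/8}$.
\epf

This already gives an explicit bound for exact ML performance, with no
assumption of flatness or on the rate.

\begin{cor}\label{C:worst}
Let $C$ have large dimension $k$ and relative distance at least $\delta$,
and put $\alpha=\gamma\delta/2$. If every spanning set is
$\Sigma$-decodable, then
\[ \ln|\Sigma|>\tfrac1{16}\gamma^2\alpha^{\ln(1/\delta)/\alpha}\,k . \]
\end{cor}
\bpf
A code that is not $\alpha$-flat can be shortened so that it keeps at
most a fraction $1-\alpha$ of its length and more than a fraction
$\alpha$ of its dimension. The length never drops below $\delta n$. So
after at most $\ln(1/\delta)/\alpha$ such steps we reach an $\alpha$-flat
code $D=C[E]$ of dimension $k'\ge\alpha^{\ln(1/\delta)/\alpha}k$. If $K$ is
spanning for $D$, then $K\cup(I\setminus E)$ is spanning for $C$. Hence
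every spanning set for $D$ is $\Sigma'$-decodable, with $\Sigma'$ as in
Lemma~\ref{L:minor}.

Reveal the positions of $D$ in random order. Each raises the rank with
probability at least $1-\alpha$ while the rank is below $(1-\alpha)k'$,
and with probability at least $\delta$ while it is below $k'$. The time
needed to reach rank $k'$ is at least $k'$ and has mean at most
$k'+2+\gamma k'/2$. By Markov's inequality, a random set of
$\lfloor(1+\gamma)k'\rfloor$ positions is spanning with probability at
least $1/3$. Now apply Theorem~\ref{T:flat} to $D$.
\epf

\section{The gap to capacity}\label{Sec:cap}

In this section we remove the flatness assumption from
Theorem~\ref{T:flat}.

\begin{theo}\label{T:cap}
There is an $\epsilon=\epsilon(\delta)>0$ with the following property. Let
$C$ have dimension $k\ge1/\epsilon$ and relative distance at least
$\delta$. If $|\Sigma|\le2^{\epsilon k}$ and $t\le(1+\epsilon)k$, then a
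random set of $t$ positions is $\Sigma$-decodable with probability at most
$2^{-\epsilon k}$.
\end{theo}

The proof is by contradiction and takes up the rest of the section. Order
the positions of a code at random, and let $T_s$ be the set of the first
$k+s$ positions. Here $s$ may be negative. By the Singleton bound, $T_s$
is defined for $|s|\le\delta k/2$ when $k$ is large. If the theorem is
false, there is a sequence of codes of relative distance at least
$\delta$, with $k\to\infty$, and of sets $\Sigma$ with
$|\Sigma|\le2^{o(k)}$, such that
\begin{equation}\label{E:contra}
 \Prob(T_{v_0}\text{ is $\Sigma$-decodable})\ge2^{-o(k)}
 \quad\text{for some } 0\le v_0=o(k).
\end{equation}
We fix such a sequence. An event holds {\em with overwhelming
probability} (w.o.p.) if it has probability $1-2^{-\Omega(k)}$. The
implied constant may depend on any parameters that are fixed
independently of $k$.

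Decodable sets are spanning, so (\ref{E:conc}) and (\ref{E:contra}) give
$\Ex\rk(T_0)=k-o(k)$. Moreover, each new position raises the rank with
probability at least $\delta$ until the rank is $k$. Consequently, for
every fixed $\theta\in(0,\delta/2]$, w.o.p.
\begin{equation}\label{E:span}
 \rk(T_0)\ge(1-\theta)k\quad\text{and}\quad
 T_{\lfloor\theta k\rfloor}\text{ is spanning}.
\end{equation}

For $A\subseteq T_s$, let $\rho_s(A)$ be the rank of the columns indexed
by $A$ in a parity check matrix of $C(T_s)$. Then
\begin{equation}\label{E:null}
 \dim C(T_s)[A]=|A|-\rho_s(A),
\end{equation}
and $\rho_s(T_s)=s$ if $T_s$ is spanning. We first show that $\rho_s(A)$
decays at most logarithmically with the density of $A$.

\begin{lem}\label{L:log}
There is a constant $a=a(\delta)\in(0,\delta/16]$ with the following
property. Fix $\phi\in(0,1/2]$, and let $s=\Theta(k)$ be even, with
$0<s\le a\phi k$. Then w.o.p.\ every $A\subseteq T_s$ with
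$|A|\ge\phi|T_s|$ satisfies
\[ \rho_s(A)\ge\frac{as}{\log(1/\phi)}. \]
\end{lem}
\bpf
Put $w=\lceil as/\log(1/\phi)\rceil$ and $M=\lceil s/\phi\rceil$, and let
$W$ consist of the last $M$ positions of $T_s$. We claim that w.o.p.\
$C(T_s)[W]$ has no non-zero word of weight at most $w$.

Condition on the ordered list of the first $k+s/2$ positions. By
(\ref{E:span}) we may assume that they determine the codeword. Then there
are at most $(eM/w)^w$ codewords whose restriction to $T_{s/2}$ has weight
at most $w$ and support in $W$. We have
\[ w\ln(eM/w)\le(1+o(1))\,as\,(\ln(e/a)+2)\le\delta s/64 \]
if $a$ is small enough in terms of $\delta$ alone. Each non-zero codeword
of this kind has at least $\delta n-w\ge\delta n/2$ ones outside $T_{s/2}$.
Its weight on the next $s/2$ positions thus has mean at least
$\delta s/4$, and is at most $\delta s/8$ with probability at most
$e^{-\delta s/32}$. As $w\le\delta s/8$, the claim follows from the union
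bound.

Next, condition on the set $T_s$, and suppose that some $A$ violates the
assertion. Fix one. The set $W$ is a random $M$-subset of $T_s$, so
$|A\cap W|$ has mean at least $s$ and is at least $w$ with probability at
least $1/2$. Since $\rho_s(A)<w$, any $w$ positions of $A\cap W$ contain the
support of a non-zero word of $C(T_s)[W]$. Hence the assertion fails with
at most twice the probability that the claim fails.
\epf

\begin{defi}
Let $s>0$ and $\xi>0$. A set $Q\subseteq T_s$ of density
$q=|Q|/|T_s|\ge\xi$ is a {\em $\xi$-block} of $T_s$ if
\[ qs\le\rho_s(A)\le(1+\xi)qs
   \quad\text{for all $A\subseteq Q$ with $|A|\ge\xi|Q|$}. \]
\end{defi}

So a block carries almost exactly its proportional share of the
redundancy, and each of its subsets of density $\xi$ carries almost all
of that share. Whether a block exists depends only on the set $T_s$, and
not on its ordering.

We find a block by refining partitions, in the manner of Szemer\'edi's
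regularity lemma \cite{Sz}. In a partition into $2^j$ parts,
Lemma~\ref{L:log} keeps the relative rank of the large parts above a
multiple of $1/j$. Since the harmonic series diverges, for some $j$ the
effect of a further refinement is much smaller than $1/j$.

\begin{prop}\label{P:block}
For every sufficiently small fixed $\xi>0$, there is a set $\cS$ of
boundedly many integers $s=\Theta(k)$, with $0<s\le\delta k/2$, such that
w.o.p.\ $T_s$ has a $\xi$-block for some $s\in\cS$.
\end{prop}
\bpf
Choose $\lambda_0\in(0,1/2]$ such that
\begin{equation}\label{E:l0}
 a/\log(2/x^2)\ge2x\quad\text{for }0<x\le\lambda_0,
\end{equation}
and let $\xi\le\lambda_0/2$. Put
\[ \nu=\xi^2/3,\qquad L=\lceil1/\nu\rceil,\qquad
   \zeta=2^{-L-4}a\xi^2\nu . \]
Choose $j_0$ with $2^{-j_0}\le\xi^2/4$ and $a/(2j_0)\le\lambda_0$, and then
$J$ with $\sum_{j=j_0}^J\zeta/j>1$. Finally, let $\eta>0$ be sufficiently
small in terms of all these constants. Let $s_0$ be the power of two in
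$(\eta k/2,\eta k]$, and put
\[ \cS=\{2^{-i}s_0 \mid i\ge0,\ 2^i\le2^{L+2}J/a\}. \]
We may assume that $T_s$ is spanning for all $s\in\cS$. We may also assume
the conclusion of Lemma~\ref{L:log} for all $s\in\cS$ and for the finitely
many values of $\phi$ that can occur below. These values do not depend on
$k$ or $\eta$.

(i) {\em The partition.}
Write $T=T_{s_0}$ and $\rho=\rho_{s_0}$. Let $G(j)$ be the minimum of
$\sum_P|P|\rho(P)/|T|$ over all partitions of $T$ into at most $2^j$ parts
$P$. The function $G$ is non-increasing and takes values in $[0,s_0]$. So
$G(j)-G(j+1)\le\zeta s_0/j$ for some $j$ with $j_0\le j\le J$. Fix such a
$j$ and a partition attaining $G(j)$, both as functions of the set $T$.
For any $A\subseteq T$ we can split each part $P$ into $P\cap A$ and
$P\setminus A$. This shows that
\begin{equation}\label{E:reg}
 \sum_P|P\cap A|\,\bigl(\rho(P)-\rho(P\cap A)\bigr)\le\zeta s_0|T|/j .
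\end{equation}
Call a part {\em large} if $|P|\ge4^{-j}|T|$. The other parts together
contain at most $2^{-j}|T|\le\xi^2|T|/4$ positions.

(ii) {\em Removing positions.}
Let ${\bf h}_i\in\bbF_2^{s_0}$, for $i\in T$, be the columns of a parity
check matrix of $C(T)$. Let $V_P$ be the span of the columns in $P$, and
let $F_s$ be the span of those in $T\setminus T_s$. The columns in $T_s$,
taken modulo $F_s$, form a parity check matrix of $C(T_s)$. For a large
part $P$, define
\[ \omega_P(s)=\dim\bigl((V_P+F_s)/F_s\bigr),\qquad
   Q_P(s)=\{i\in T_s\mid{\bf h}_i\in V_P+F_s\}, \]
and $q_P(s)=|Q_P(s)|/|T_s|$. Since $Q_P(s)$ contains $P\cap T_s$, we have
$\rho_s(Q_P(s))=\omega_P(s)$.

Given $T$, we obtain $T_{t-1}$ from $T_t$ by removing a random position.
In this step $\omega_P$ decreases by at most one, and it can decrease only
if the removed position lies in $Q_P(t)$. For $s<t\le2s\le s_0$ we have
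$Q_P(t)\cap T_s\subseteq Q_P(s)$, and so $q_P(t)\le q_P(s)+\eta$. By Azuma's
inequality, w.o.p.
\[ \omega_P(2s)-\omega_P(s)\le\sum_{t=s+1}^{2s}q_P(t)+\eta s
   \le(q_P(s)+2\eta)s \]
for all large $P$ and all $s\in\cS\setminus\{s_0\}$. We assume this from
now on.

For $s\in\cS$, let $\lambda(s)\in[0,1]$ be the minimum of $\omega_P(s)/s$
over the large parts. Write $Q(s)$ and $q(s)$ for $Q_P(s)$ and $q_P(s)$,
where $P$ attains this minimum. For $s\ne s_0$ we then have
\begin{equation}\label{E:rec}
 \rho_s(Q(s))=\lambda(s)s,\qquad q(s)\ge2\lambda(2s)-\lambda(s)-2\eta .
\end{equation}

(iii) {\em The choice of $s$.}
Put $x_0=a/(2j)$. Lemma~\ref{L:log} with $\phi=4^{-j}$ gives
$\lambda(s_0)\ge x_0$. We show by downward induction on $s\in\cS$ that
\begin{equation}\label{E:grow}
 \lambda(s)\ge\min\{\lambda_0,\,1-(1-x_0)^{s_0/s}\}.
\end{equation}
Let $x$ be the right-hand side for $2s$, so that $x_0\le x\le\lambda_0$ and
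$\lambda(2s)\ge x$. It suffices to prove $\lambda(s)\ge2x-x^2$. If this
fails, then (\ref{E:rec}) gives $q(s)\ge x^2-2\eta\ge x^2/2$. Applying
Lemma~\ref{L:log} to $Q(s)$ with $\phi=x^2/2$, and using (\ref{E:l0}), we
find $\lambda(s)\ge2x$. This contradiction proves (\ref{E:grow}).

In particular, $\lambda(s)\ge\lambda_0$ whenever $s\le x_0s_0$. Let $s_1$ be
the largest such member of $\cS$. The numbers $s_1/2,\ldots,s_1/2^L$ are
at least $2^{-L-2}as_0/j$, so they belong to $\cS$. Since $L\nu\ge1$, one of
them satisfies $\lambda(s)\le\lambda(2s)+\nu$. Fix this $s$ and write
$\lambda=\lambda(s)$. By (\ref{E:rec}) we have $q(s)\ge\lambda-3\nu$. Choose
$Q\subseteq Q(s)$ whose density $q$ in $T_s$ satisfies
\[ \lambda-3\nu\le q\le\lambda-\nu . \]
Note that $q\ge2\xi-\xi^2\ge\xi$.

(iv) {\em The set $Q$ is a $\xi$-block.}
Let $A\subseteq Q$ with $|A|\ge\xi|Q|$. First,
\[ \rho_s(A)\le\lambda s\le(q+\xi^2)s\le(1+\xi)qs . \]
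Second, $|A|\ge\xi^2|T|/2$, so at least $\xi^2|T|/4$ positions of $A$ lie in
large parts. By (\ref{E:reg}), some large part $P$ satisfies
\[ \rho(P)-\rho(P\cap A)\le\frac{4\zeta s_0}{\xi^2j}
   =\nu\,\frac{2^{-L-2}as_0}{j}\le\nu s . \]
The columns in $P\cap A$ thus span a subspace of codimension at most
$\nu s$ in $V_P$. Reducing modulo $F_s$, we obtain
$\rho_s(A)\ge\omega_P(s)-\nu s\ge(\lambda-\nu)s\ge qs$.
\epf

It remains to turn a block into a flat code.

\begin{IEEEproof}[Proof of Theorem~\ref{T:cap}]
Put $\gamma=\gamma(\delta/2)$. Take $\xi\le2^{-20/\gamma^2}$ small enough for
Proposition~\ref{P:block}, and let $\cS$ be the resulting set. Fix
$s\in\cS$, and put $u=\lfloor\gamma s/2\rfloor$ and
$v=\lfloor\gamma u/2\rfloor$. We shall prove that
\begin{equation}\label{E:goal}
 \Prob(\text{$T_s$ has a $\xi$-block and $T_v$ is $\Sigma$-decodable})
 \le2^{-\Omega(k)} .
\end{equation}
Since $v\ge v_0$ for large $k$ and $\cS$ has bounded size, this and
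Proposition~\ref{P:block} contradict (\ref{E:contra}).

Let $Y=T_s\setminus T_{-u}$. By (\ref{E:span}), w.o.p.\ at most
$2^{2u}\le2^{\gamma s}$ codewords vanish on $T_{-u}$. Given $T_{-u}$, each
non-zero one has weight below $\delta|Y|/2$ on $Y$ with probability at most
$e^{-\delta s/8}$. So w.o.p.\ the code $C(T_s)[Y]$, and hence every code
obtained by shortening it, has relative distance at least $\delta/2$.

Now condition on a set $T_s$ that has a $\xi$-block, and fix such a block
$Q$, of density $q$. The ordering of $T_s$ is still random. Put
\[ E=Y\cap Q,\qquad D=C(T_s)[E]. \]
By the hypergeometric tail bounds, w.o.p.
\begin{equation}\label{E:sizes}
 \bigl||E|-q(s+u)\bigr|\le\xi qs,\qquad|E\cap T_v|\le q(u+v)+\xi qs .
\end{equation}
As $\rho_s(E)\le\rho_s(Q)\le(1+\xi)qs$, equation (\ref{E:null}) then gives
$\dim D\ge qu-2\xi qs$. By the choice of $\xi$, it follows that
\begin{equation}\label{E:dim}
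 \dim D\ge\gamma qs/4=\Omega(k),\qquad|E\cap T_v|\le(1+\gamma)\dim D .
\end{equation}

We claim that w.o.p.\ $D$ is $\gamma$-flat. Condition on a value $M=|E|$
allowed by (\ref{E:sizes}); in particular $M\le2qs$. Then $E$ can be
generated as a list of $M$ distinct random elements of $Q$. If $D$ is not
$\gamma$-flat, then by (\ref{E:null}) some $B\subseteq E$ satisfies
\[ |B|\le(1-\gamma)M<qs,\qquad
   |B|-\rho_s(B)>\gamma\dim D\ge\gamma^2qs/4 . \]
Fix the places of $B$ in the list, which can be done in at most $2^M$
ways, and expose these entries one at a time. The parity check columns
exposed so far always span a space of dimension less than $qs$. As $Q$ is
a block, this space contains the columns of fewer than $\xi|Q|$ positions
of $Q$, including those already exposed. So the next column falls into it
with probability at most $\xi$. The number of times that this happens is
$|B|-\rho_s(B)$, and there are at most $2^M$ choices for the times at which
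it does. Hence $D$ fails to be $\gamma$-flat with probability at most
\[ 4^M\xi^{\gamma^2qs/4}\le2^{4qs-5qs}=2^{-\Omega(k)} . \]

Finally, condition on $T_s$, $Y$ and $|E\cap T_v|$, and suppose that $D$ is
$\gamma$-flat, has relative distance at least $\delta/2$, and satisfies
(\ref{E:dim}). The set $E\cap T_v$ is a random subset of $E$ of the given
size. By Lemma~\ref{L:minor} and Theorem~\ref{T:flat}, with $\delta/2$ in
place of $\delta$, the set $T_v$ is $\Sigma$-decodable with probability at
most $2^{-\Omega(k)}$. This proves (\ref{E:goal}).
\end{IEEEproof}

\section{The gap to maximum-likelihood decoding}\label{Sec:ML}

A good code need not come close to capacity under ML decoding. To compare
the two decoders, we apply Theorem~\ref{T:cap} to the subcode that remains
shortly before ML decoding succeeds.

\begin{theo}\label{T:main}
For all $R>0$ and $\delta>0$ there is a constant $c>0$ with the following
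property. For every binary linear $[n,k]$ code $C$ with $n>1/c$, $k\ge Rn$
and minimum distance at least $\delta n$, there are integers $m_1\ge0$ and
$m_2$, with $m_1+cn\le m_2\le n-k$, such that:
\begin{itemize}
\item[(a)] For $m\le m_2$, a random pattern of $m$ erasures is correctable
with probability at least $1-2^{-cn}$.
\item[(b)] For $m\ge m_1$ and every parity check collection $\cH$ for $C$
with $|\cH|\le2^{cn}$, with or without state bits, iterative decoding of a
random pattern of $m$ erasures leaves at least $cn$ code bits unresolved
with probability at least $1-2^{-cn}$.
\end{itemize}
\end{theo}
\bpf
The conclusion becomes weaker as $c$ decreases. If the theorem is false,
there is therefore a sequence of codes, with $n\to\infty$, that violate it
for values of $c$ tending to zero. We show that along a subsequence the
conclusion holds with a fixed $c>0$. We omit the rounding of multiples of
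$n$.

Order the positions at random, and let $U_t$ be the subcode that vanishes
on the first $t$ of them. The function $\Ex\dim U_t$ is non-increasing and
1-Lipschitz in $t$, and it is convex because the rank is submodular. After
passing to a subsequence, $n^{-1}\Ex\dim U_{xn}$ converges uniformly to a
convex function $f(x)$ on $[0,1]$. We have $f(0)\ge R$ and $f(1-\delta)=0$.
Let $\tau\in(0,1-\delta]$ be the smallest zero of $f$, and put
\[ \sigma=\lim_{y\downarrow0}f(\tau-y)/y . \]
By (\ref{E:conc}), for fixed $x$ the ratio $\dim U_{xn}/n$ is w.o.p.\
within any fixed distance of $f(x)$. While $U_t\ne0$, the next position
lowers its dimension with probability at least $\delta$. It follows that
$\sigma\ge\delta$, and that w.o.p.\ $U_{xn}=0$ for each fixed $x>\tau$.

Let $\epsilon$ be as in Theorem~\ref{T:cap}, and let $y>0$ be a small
constant. Put $t=(\tau-y)n$, let $E$ be the support of $U_t$, and let
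$D=C[E]$, which is isomorphic to $U_t$. By convexity,
$f(\tau-y)\ge\sigma y$. So w.o.p.
\[ \dim D\ge(\sigma-y)yn . \]
The supports of the subcodes $U_i$ decrease with $i$. In each of the $yn$
steps before time $t$, the conditional probability of a drop in dimension
is therefore at least $|E|/((1-\tau+2y)n)$. By Azuma's inequality, w.o.p.\
the sum of these probabilities exceeds the total drop by at most $y^2n$.
Hence w.o.p.
\[ \frac{|E|}{n-t}\le\frac{1-\tau+2y}{1-\tau+y}
   \Bigl(\frac{f(\tau-2y)-f(\tau-y)}{y}+3y\Bigr). \]
The right-hand side tends to $\sigma$ as $y\downarrow0$.

Let $K$ consist of the first $(\tau+\epsilon y/2)n$ positions. It contains
$(1+\epsilon/2)yn$ positions that come after time $t$. If $y$ is small
enough, then w.o.p.
\[ |K\cap E|\le(1+3\epsilon/4)\sigma yn\le(1+\epsilon)\dim D . \]
Given the first $t$ positions and $|K\cap E|$, the set $K\cap E$ is a random
subset of $E$ of that size. By Lemma~\ref{L:minor} and
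Theorem~\ref{T:cap}, the set $K$ is $\Sigma$-decodable with probability at
most $2^{-\Omega(n)}$, uniformly over all $\Sigma$ with
\begin{equation}\label{E:sig}
 |\Sigma|\le2^{\epsilon\sigma yn/2}.
\end{equation}

Put $m_1=(1-\tau-\epsilon y/2)n$ and $m_2=(1-\tau-\epsilon y/4)n$, and let
$c>0$ be sufficiently small. Then (a) holds because w.o.p.\
$U_{n-m_2}=0$, and this also shows that $m_2\le n-k$.

For (b), let $|\cH|\le2^{cn}$. Enlarge $\cH$ by the checks of Hollmann and
Tolhuizen for patterns of size at most $\lceil cn\rceil$. By
(\ref{E:generic}) there are at most $2^{h(c)n}$ of them, where $h$ is the
binary entropy function. Every pattern of fewer than $cn$ erasures is
correctable, since $c<\delta$. So the enlarged collection succeeds whenever
$\cH$ leaves fewer than $cn$ code bits unresolved. For small $c$,
Lemma~\ref{L:forms} turns the enlarged collection into a set $\Sigma$
satisfying (\ref{E:sig}). This proves (b) for $m=m_1$, and larger $m$
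follow by monotonicity.
\epf

\begin{cor}\label{C:main}
Let $C$ and $c$ be as in Theorem~\ref{T:main}, and let $r=n-k$.
\begin{itemize}
\item[(a)] If $m\ge r-cn$, then every parity check collection that corrects
all correctable patterns of size at most $m$ has more than $2^{cn}$
members.
\item[(b)] On the binary erasure channel with erasure probability
$p\ge r/n-c/2$, iterative decoding with at most $2^{cn}$ checks leaves at
least $cn$ code bits unresolved with probability $1-2^{-\Omega(n)}$.
\end{itemize}
\end{cor}
\bpf
We have $m_1\le r-cn$. As $2^{1-cn}<1$, every collection of at most
$2^{cn}$ checks fails on some correctable pattern of size $m_1$. This gives
(a). In (b), the channel erases at least $m_1$ bits with probability
$1-2^{-\Omega(n)}$, and the pattern is uniform given its size.
\epf

\begin{rem}\label{R:sharp}
Linear distance cannot be replaced by any weaker lower bound. There are
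sequences of LDPC codes, with rate tending to $R$, for which the iterative
decoder leaves $o(n)$ erasures at every erasure probability below $1-R$
\cite{Luby}. Let $d=o(n)$ be prescribed. There are only $2^{o(n)}$ vectors
of weight less than $d$, so $o(n)$ further random parity checks define a
subcode of minimum distance at least $d$. It has the same limiting rate,
and the original checks remain valid for it.
\end{rem}

\section{Conclusions}

We have shown that for binary linear codes of positive rate, linear
minimum distance forces a gap between iterative and ML decoding of random
erasures. The gap is bounded below in terms of the rate and the relative
distance, and no subexponential number of redundant checks closes it, with
or without state bits. For every asymptotically good family, the number of
checks needed for ML performance is thus $2^{\Theta(n)}$, and the generic
collections of Hollmann and Tolhuizen have optimal size up to a constant
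factor in the exponent.

The main open problem is the size of the gap. Let $\Delta(R,\delta)$ be the
infimum of the gaps to capacity attainable by iterative decoding with
subexponentially many checks, at rate $R\in(0,1)$ and small relative
distance $\delta$. Corollary~\ref{C:main} gives $\Delta(R,\delta)>0$, and
the argument of Remark~\ref{R:sharp} gives $\Delta(R,\delta)\le h(\delta)$.
For flat codes, Theorem~\ref{T:flat} gives a reception overhead of at least
$\delta^2/1000$, but our reduction to that case loses all polynomial
control. We do not know whether $\Delta(R,\delta)$ is bounded below by a
power of $\delta$, nor whether a similar theorem holds for belief
propagation on other channels.

\end{document}
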